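# Doubling the Deadline Is as Good as Knowing the Arms: Budgeted Bandits with and without Timestamps

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the budget-constrained and deadline-driven bandit model of Sawwan and Wu, a player spends a budget on pulls and then waits until a deadline for delayed rewards. A returned reward names its arm but not the pull that produced it. We ask whether the waiting phase can make up for not knowing the distributions. For $K$ arms and $B$ unit-cost pulls, we compare a learner whose deadline is $T$ with an informed player whose deadline is $B$. For fixed $K$ and arbitrary delays, the learner can come within $o(B)$ of the informed player if and only if $T\ge(2-o(1))B$. The rate depends sharply on timestamps. If $T\ge 2B$ and rewards reveal their pull times, the minimax shortfall is $\Theta((K\log K)^{1/3}B^{2/3})$. Without timestamps it is $B/(\log B)^{\Theta(1)}$ for every fixed $K\ge3$. The reason is that a successful learner must exploit, and its exploitation hides the late returns of its own exploration.**

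***Index Terms*—Deadline, deconvolution, delayed feedback, multi-armed bandit, resource augmentation, timestamps.**

## I. Introduction

In many sequential decision problems, a reward has value only if it arrives in time. An advertiser, for example, may be credited only for sales made before an account closes. Sawwan and Wu [1] model this as the Budget-Constrained and Deadline-Driven Multi-Armed Bandit with Delay (BD-MAB). Their model has two distinctive features. An observation phase separates the last pull from the deadline, and returned rewards carry no timestamps.

A learner in this model cannot tell a slow reward from one that will never come. As a result, its worst-case regret against an informed player with the same deadline is linear (Theorem 1). The observation phase suggests a different question: *which is worth more, being allowed to wait or knowing the distributions?*

Reversing time suggests an answer. Suppose that an informed player makes $B$ pulls and cannot wait afterwards. With $s$ rounds left, it plays the arm that pays the most within $s$ rounds. A learner could hope to identify that same arm once $s$ rounds have *elapsed*. It could then play the informed schedule backwards, and use the observation phase to collect the rewards.

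This plan requires following the returns of a few early pulls while the same arms are being exploited. That is easy with timestamps. Without them it is a deconvolution problem whose kernel is the learner's own pulling schedule, and the need to earn rewards can force that kernel to be badly conditioned.

Our contributions are as follows:

- We show that the learner must be given twice the deadline, and that this suffices, with no assumption on the delays.
- With timestamps, we determine the minimax shortfall up to constants, for every deadline and every $K$ with $K\log K\le B$.
- Without timestamps, we achieve shortfall $O(B\log K/\log B)$ for $T\ge 2B$. Our main result is a lower bound of $\Omega(B/\log^{13}B)$, which holds with three arms and any deadline. Thus no polynomial rate is possible.

## II. Related Work

Bounds for delayed bandits usually involve a summary of the delay distribution. Joulani *et al.* [2] use its mean. Vernade *et al.* [3] count only rewards received by the horizon, as we do, but assume timestamps and a known delay law shared by all arms. Manegueu *et al.* [4] allow unknown arm-dependent laws under a polynomial tail bound. Lancewicki *et al.* [5] and Han [6] obtain bounds in terms of delay quantiles, and credit a reward whether or not it arrives. Our guarantees count only collected rewards and are sublinear uniformly over all delay laws.

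In this literature, missing timestamps cost little. The algorithms in [5] and [6] do not use them. Pike-Burke *et al.* [7] show that even aggregated anonymous feedback has only an additive cost when the mean delay is known. To our knowledge, no earlier stochastic bandit result shows that removing timestamps, while keeping arm labels, turns a polynomial rate into a logarithmic one.

Our comparison is a form of resource augmentation, as in Kalyanasundaram and Pruhs [8]. An initial block of uniform exploration is standard in budgeted bandits [9]. Goldenshluger and Koops [10] recover a service-time law from unmatched counts by Laplace deconvolution, for a Poisson input fixed in advance. Rigollet and Weed [11] find logarithmic rates in regression when the pairing of the data is lost. In our problem the learner chooses the input adaptively, and the lower bound must cover every choice. Its proof uses the method of two fuzzy hypotheses [12] and the entropy approach to Poisson approximation [13].

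## III. Background and Problem Formulation

### A. Environment and Constraints

There are $K\ge2$ arms, an integer budget $B$ and a deadline $T\ge B$, all known. Every pull costs one unit, which is the case $w=1$ of [1]. Pulling arm $a_t$ in round $t$ draws a fresh pair $(r_t,d_t)\in[0,1]\times\{0,1,\dots,\infty\}$ from that arm's law. At the end of round $t+d_t$ the player sees $(a_t,r_t)$. *With timestamps*, it also sees $t$. Algorithms may be randomized.

In [1], rewards are independent of delays. Each arm returns instantly with probability at least $\kappa$ and misses the deadline with probability at most $\gamma$. Our upper bounds need none of these conditions, and our lower bounds respect all of them.

Fix $\kappa,\gamma\in(0,1)$ and put $h=\min\{\gamma,1-\kappa\}$. Call an instance *basic* if all rewards equal 1 and every arm returns instantly with probability at least $1-h$. This common probability $1-h$ pays every player equally, so we omit it from reward calculations. We describe an arm by its *extra* return probabilities, and all unassigned probability is placed on $d=\infty$. Constants in lower bounds depend only on $h$.

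### B. Phases of the Problem

- *Phase 1:* One arm is pulled in each of rounds $1,\dots,B$.
- *Phase 2:* In rounds $B+1,\dots,T$, rewards are collected but no arm is pulled.
- *Phase 3:* Rewards arriving after round $T$ are dead.

We repeatedly use *causality*: if two instances differ only in how they distribute probability among delays $d\ge k$, including $\infty$, then $(a_1,\dots,a_k)$ has the same law in both.

### C. Expected Regret and Metrics

Define
$$G_i(s)=\mathbb E_i[r\,\mathbb I\{d\le s\}],\qquad g(s)=\max_iG_i(s).$$
An algorithm earns $\mathit{Reward}=\mathbb E\sum_{t=1}^BG_{a_t}(T-t)$. Let $\mathit{OPT}(T)$ be the best expected reward of a player who knows the distributions and has deadline $T$. Our metric is
$$\mathit{Shortfall}=\mathit{OPT}(B)-\mathit{Reward}.$$
The usual regret splits as
$$\mathit{OPT}(T)-\mathit{Reward}=\big[\mathit{OPT}(T)-\mathit{OPT}(B)\big]+\mathit{Shortfall}.$$
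The bracket is the value of Phase 2 to an informed player. The shortfall is the amount by which the cost of learning exceeds that value.

## IV. The Solution of the Problem

Both algorithms begin with a block of $\ell$ rounds in which the arms are pulled cyclically. In a later round $t$, they play the arm that appears to pay the most within roughly $t$ rounds. They stop pulling after round $B$.

**Algorithm 1: Follow the First Block (with timestamps)**

1. Set $n=\lceil(B/K)^{2/3}(\log K)^{1/3}\rceil$ and $\ell=Kn$. Pull the arms cyclically for $\ell$ rounds.
2. In each later round, pull the arm whose first $n$ pulls have so far returned the largest total reward.

Algorithm 1 only needs to know whether a reward came from the first block. Without that information, the contribution of later pulls must be estimated and subtracted.

**Algorithm 2: Block Deconvolution (without timestamps)**

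1. Set $R=\max\{1,\lfloor \log B/(4\log(K+1))\rfloor\}$ and $\ell=K\lceil B/(KR)\rceil$. Divide time into blocks of length $\ell$, and pull the arms cyclically in block 1.
2. After block $j$, let $S_j(i)$ be the total reward received from arm $i$. Let $\alpha_k(i)$ be the fraction of block $k$ spent on arm $i$. Compute
$$\hat G_i(j)=K\Big(\frac{S_j(i)}{\ell}-\sum_{k=2}^{j}\alpha_k(i)\,\hat G_i(j-k+1)\Big).$$
3. Throughout block $j+1$, pull one arm that maximizes $\hat G_i(j)$.

Each step of this recursion can multiply the error by $K+1$, so only logarithmically many blocks are used. Theorem 4 shows that a limitation of this kind applies to every algorithm.

## V. Regret Analysis

Theorem 1 describes the informed player and shows that the deadline must be doubled. Theorems 2 and 3 analyze the two algorithms. Lemmas 1–3 lead to the main lower bound, Theorem 4, and a corollary collects the rates.

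**Theorem 1.** *We have $\mathit{OPT}(T)=\sum_{t=1}^Bg(T-t)$. In particular, $\mathit{OPT}(B)=\sum_{s=0}^{B-1}g(s)$. Moreover, for every algorithm, even with timestamps:*

*(i) if $T\le2B$, some basic instance has shortfall at least $\frac h4\lfloor(2B-T)/2\rfloor$;*

*(ii) if $T\ge2B$, some basic instance has regret at least $hB/4$.*

*Proof.* The formula follows by maximizing each term of $\mathit{Reward}$.

Give arm 1 extra probability $h/2$ at delay 0. Give arm 2 no extra probability in instance $I$, and extra probability $h$ at delay $D$ in instance $I'$. Other arms have none. By causality, the expected number $n$ of pulls of arm 2 in rounds $1,\dots,D$ is the same in both instances.

For (i), take $D=\lceil T/2\rceil$. Pulls of arm 2 after round $D$ earn nothing extra. The two shortfalls are therefore at least $hn/2$ and $h(B-D-n)/2$. For (ii), take $D=B$. The two regrets are at least $hn/2$ and $h(B-n)/2$. Averaging proves both claims. ∎

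The instances in (ii) have constant gaps. Hence the $O(\log B)$ regret bound stated in [1] cannot hold uniformly over that model. We do not use it.

For the upper bounds, put $B'=\min\{B,\lfloor T/2\rfloor\}$. Then $B-B'\le(2B-T)_+$, and $T-t\ge t$ for all $t\le B'$.

**Theorem 2.** *Let $K\log K\le B$. On every instance, Algorithm 1 has shortfall at most*
$$(2B-T)_++O\big((K\log K)^{1/3}B^{2/3}\big).$$
*For every $T$, every algorithm with timestamps has shortfall $\Omega((K\log K)^{1/3}B^{2/3})$ on some basic instance.*

*Proof. Upper bound.* Fix $\ell<t\le B'$. The total used for arm $i$, divided by $n$, is an average of $n$ independent variables in $[0,1]$. Its mean lies between $G_i(t-1-\ell)$ and $G_i(t)$. Let $\delta_t$ be the largest deviation of these $K$ averages from their means. Hoeffding's lemma gives $\mathbb E\delta_t\le\sqrt{\log(2K)/(2n)}$, and the choice of $a_t$ gives
$$G_{a_t}(T-t)\ge G_{a_t}(t)\ge g(t-1-\ell)-2\delta_t.$$
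Summing over $t$ bounds the shortfall by $B-B'+Kn+B\sqrt{2\log(2K)/n}$, as required.

*Lower bound.* Let $A>0$ bound the shortfall on all basic instances, and put $D=\lceil B/2\rceil$. Arm 1 always has extra probability $h/2$ at delay 0. Let $n_j$ be the expected number of pulls of arm $j$ in the first $D$ rounds when no other arm has extra probability. That instance gives $\sum_{j\ge2}n_j\le2A/h$.

Put $\Delta=h\min\{1/4,\sqrt{K\log K/(264A)}\}$. In instance $I_1$, each arm $i\ge2$ has extra probability $h/2-\Delta$ at delay $D$. For $j\ge2$, instance $I_j$ raises this probability to $h/2+\Delta$ for arm $j$ alone. By causality, the numbers $n_j$ are unchanged.

Let $M_j$ be the expected number of rounds $D<t\le B$ with $a_t\ne j$ in $I_j$. The shortfall is at least $\Delta M_1$ in $I_1$, and at least $\Delta(M_j-n_j)$ in $I_j$ for $j\ge 2$. Since $\Delta n_j\le A/2$,
$$\Delta M_j\le 3A/2\quad\text{for all }j.\tag{1}$$

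Let $P_j$ be the law of the actions in $I_j$, and let $\mathrm{kl}$ denote binary relative entropy. Only the first $D$ pulls can produce delayed returns during Phase 1. Hence, for $j\ge2$,
$$\mathrm{KL}(P_j\|P_1)\le n_jh\,\mathrm{kl}\big(\tfrac12+\tfrac\Delta h,\tfrac12-\tfrac\Delta h\big)\le 22n_j\Delta^2/h.$$
The average of $\mathrm{KL}(P_j\|P_1)$ over $j=1,\dots,K$ is thus at most $\frac16\log K$. Data processing and convexity give Fano's inequality in the form
$$\mathrm{kl}\Big(\frac1K\sum_jP_j(a_t=j),\frac1K\Big)\le\frac16\log K<\mathrm{kl}\Big(\frac34,\frac1K\Big).$$
So $\frac1K\sum_jM_j\ge\lfloor B/2\rfloor/4$. By (1), $A\ge\Delta\lfloor B/2\rfloor/6$. Substituting either value of $\Delta$ proves the claim. ∎

**Theorem 3.** *For $B\ge2$ and every instance, Algorithm 2 has shortfall at most $(2B-T)_++O(B\log K/\log B)$.*

*Proof.* The bound is trivial if $K+1>B^{1/4}$. Otherwise $(K+1)^R\le B^{1/4}$. Put $\bar G_i(j)=\ell^{-1}\sum_{s=(j-1)\ell}^{j\ell-1}G_i(s)$. The variable
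$$Z_j(i)=S_j(i)-\sum_{u\le j\ell}\mathbb I\{a_u=i\}G_i(j\ell-u)$$
is a sum of martingale differences, and $\sum_i\mathbb EZ_j(i)^2\le B$. There are at most $R$ blocks, so $\mathbb E\max_{i,j}|Z_j(i)|\le\sqrt{RB}$.

Since $G_i$ is monotone with values in $[0,1]$, the cyclic first block contributes $\ell\bar G_i(j)/K$ to the last sum, up to an error of at most 1. Therefore
$$\frac{S_j(i)}\ell=\frac{\bar G_i(j)}K+\sum_{k=2}^j\alpha_k(i)\bar G_i(j-k+1)+e_j(i),$$
where $e^*=\max_{i,j}|e_j(i)|$ satisfies $\mathbb Ee^*\le2\sqrt{RB}/\ell$.

The errors $\delta_j=\max_i|\hat G_i(j)-\bar G_i(j)|$ obey $\delta_j\le K(e^*+\sum_{k<j}\delta_k)$. By induction, $\delta_j\le(K+1)^je^*\le B^{1/4}e^*$. For a round $t\in[2\ell,B']$ in block $j+1$,
$$G_{a_t}(T-t)\ge\bar G_{a_t}(j)\ge\max_i\bar G_i(j)-2\delta_j\ge g(t-2\ell)-2\delta_j.$$
The shortfall is thus at most $B-B'+2\ell+4R^{3/2}B^{3/4}=B-B'+O(B/R)$. ∎

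We turn to the lower bound without timestamps. The instances force the learner to exploit arm 2 during one known interval and almost nowhere else. We then give arm 2 a large additional return probability at a very long delay. During Phase 1, only the few early pulls of arm 2 could reveal this change. Their returns can be cancelled by a small change at shorter delays, acting on the many exploitation pulls. That change is cancelled by a still smaller one, and so on. We perform all these cancellations at once by dividing Laplace transforms.

**The instances.** Let $K\ge3$ and let $B$ be large. Set
$$\rho=\lceil10\log B\rceil,\qquad L=\lfloor B/\rho\rfloor,\qquad s_0=B-3L,\qquad J=\rho^3,$$
$$\lambda=\rho/B,\qquad\beta=1/(\rho^2B),\qquad\varepsilon=\rho^{-11/4},\qquad q=h/2.$$
For $0\le j\le J$, let $z_j=\lambda+2\pi\mathrm ij/B$. For $\zeta\in\mathbb C^{J+1}$, define
$$f_\zeta(s)=\beta\,\mathrm{Re}\sum_{j=0}^J\zeta_je^{z_j(s-s_0)}\quad(s\in\mathbb Z),$$
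$$p_\zeta(s)=B^{-2}+\beta e^{\lambda(s-s_0)}+f_\zeta(s)\quad(1\le s\le B).$$
The basic instance $I(\zeta)$ is as follows:

- Arm 1 has extra probability $\varepsilon$ at delay 0.
- Arm 2 has extra probability $2\varepsilon$ at delay $4L$. With a further probability $q$, a pull of arm 2 is *slow*. A slow pull has delay $s$ with probability $p_\zeta(s)$ and otherwise never returns.
- Arm 3 has extra probability $3\varepsilon$ at delay $5L$. Other arms have none.

Let $\Xi$ be the box of vectors $\xi$ whose coordinates have real and imaginary parts of absolute value at most $1/(2J+2)$. Then $\|\xi\|_1<1$, so $B^{-2}\le p_\xi(s)\le B^{-2}+2\beta e^{\lambda(s-s_0)}$. Consequently,
$$\sum_{s\le B/2}p_\xi(s)\le\frac1B,\qquad\|p_\xi\|_1=O(\rho^{-3})=o(\varepsilon).\tag{2}$$

Define $c$ by $\rho\cos^{2J}(\theta/2)=\sum_{j=0}^Jc_j\cos j\theta$. Then $c_j\ge0$, $\sum_jc_j=\rho$, and
$$f_c(s)=\beta\rho\,e^{\lambda(s-s_0)}\cos^{2J}\big(\pi(s-s_0)/B\big)$$
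is a nonnegative bump at $s_0$. We need two tail bounds:
$$|f_\zeta(s)|\le\beta\|\zeta\|_1e^{3-\rho}\quad\text{for } s\le0,\tag{3}$$
$$f_c(s)\le\beta\rho e^{3-\rho}\quad\text{for } s\le B\text{ with }|s-s_0|\ge L.\tag{4}$$
Bound (3) follows from $\lambda s_0\ge\rho-3$, and it gives (4) for $s\le0$. For the remaining $s$ in (4), the number $(s-s_0)/B$ is at distance at least $1/(2\rho)$ from the integers. Since $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$, the cosine power is at most $e^{-\rho}$. The exponential factor is at most $e^3$.

The bump has width of order $B/\sqrt J\le L$, so the return probability that it adds is
$$\Delta:=q\sum_{s=1}^Bf_c(s)=\Theta(\beta\rho B/\sqrt J)=\Theta(\rho^{-5/2}).\tag{5}$$
In particular, $\varepsilon=o(\Delta)$. We will compare $I(\xi)$ with $I(\xi+c)$ for $\xi\in\Xi$. In Lemmas 1 and 3, fix an algorithm without timestamps and suppose that
$$\text{its shortfall is at most }A:=B\rho^{-13}\text{ on every basic instance.}\tag{6}$$

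**Lemma 1.** *Let $m$ be the number of pulls of arm 2. Let $N$ count the rounds $t\le B/2$ in which $\mathbb I\{a_t=2\}\ne\mathbb I\{4L<t\le5L\}$. In $I(\xi)$, uniformly over $\xi\in\Xi$,*
$$\mathbb EN=O(A/\varepsilon),\qquad\mathbb Em\le(1+o(1))L.$$

*Proof.* Let $N_1$ count the rounds $t\le4L$ with $a_t\ne1$. Let $N_2$ count the rounds $4L<t\le5L$ with $a_t\ne2$. Let $N_3(k)$ count the rounds $5L<t\le k$ with $a_t=2$.

To *truncate at $k$* is to replace every delay $d\ge k$ by $\infty$. The truncated instance is basic, so (6) applies to it, and the law of the first $k$ actions is unchanged. Write $\eta_k=q\sum_{s<k}p_\xi(s)$.

First truncate at $4L$. Arm 1 pays $\varepsilon$ instantly and every other arm pays at most $\varepsilon/2$. Hence $\mathbb EN_1\le2A/\varepsilon$.

Next truncate at $5L$. Then $\mathit{OPT}(B)\ge2\varepsilon B-4\varepsilon L$, and by (2),
$$\mathit{Reward}\le2\varepsilon B+1-\varepsilon\,\mathbb E[4L-N_1+N_2].$$
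Hence $\mathbb EN_2\le\mathbb EN_1+(A+1)/\varepsilon=O(A/\varepsilon)$.

Finally truncate at $k\in\{\lfloor B/2\rfloor,B\}$. Then $\mathit{OPT}(B)\ge3\varepsilon B-9\varepsilon L$, and
$$\mathit{Reward}\le3\varepsilon B-2\varepsilon\,\mathbb E[4L-N_1]-(\varepsilon-\eta_k)\,\mathbb E[L-N_2+N_3(k)].$$
Hence $(\varepsilon-\eta_k)\mathbb EN_3(k)\le O(A)+\eta_kL$. By (2) and $A/\varepsilon=o(L)$, we get $\mathbb EN_3(\lfloor B/2\rfloor)=O(A/\varepsilon)$ and $\mathbb EN_3(B)=o(L)$.

The lemma follows from $N\le N_1+N_2+N_3(\lfloor B/2\rfloor)$ and $m\le N_1+L+N_3(B)$. ∎

Each pull returns at most once, so arrival counts are correlated, and matching their means is not enough. The next lemma shows that the correlations carry little information, even under adaptive pulling.

**Lemma 2.** *Let $p:\{1,\dots,B\}\to[B^{-2},1]$ satisfy $\|p\|_1\le1/2$. Fix a rule that chooses $x_t\in\{0,1\}$ from $y_1,\dots,y_{t-1}$. Consider two laws of $(y_1,\dots,y_B)$:*

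- *Under $P$, $y_t=\sum_{u<t}x_u\mathbb I\{d_u=t-u\}$, where the $d_u$ are independent with law $p$ and remaining mass at $\infty$.*
- *Under $Q$, given the past, $y_t$ is Poisson with mean $\Lambda_t=\sum_{u<t}x_up(t-u)$.*

*Then $\mathrm{KL}(P\|Q)=O(B\|p\|_1\|p\|_\infty\log B)$.*

*Proof.* Fix $t$. For $u<t$, put
$$w_u=x_up(t-u),\qquad\theta_u=\frac{\mathbb I\{d_u\ge t-u\}}{P(d_u\ge t-u)}\le2.$$
Condition on which pulls returned before round $t$, and when. Then $y_t$ is a sum of independent Bernoulli variables with means $b_u=w_u\theta_u$. Let $\Gamma=\sum_ub_u$.

As in [13], $\mathrm{KL}(\mathrm{Ber}(b)\|\mathrm{Poi}(b))=(1-b)\log(1-b)+b\le b^2$. By data processing, the conditional law of $y_t$ has divergence at most $\sum_ub_u^2$ from $\mathrm{Poi}(\Gamma)$. Its divergence from $\mathrm{Poi}(\Lambda_t)$ is therefore at most
$$\sum_ub_u^2+\Gamma\log\frac\Gamma{\Lambda_t}-\Gamma+\Lambda_t\le4\|p\|_1\|p\|_\infty+\frac{(\Gamma-\Lambda_t)^2}{\Lambda_t}.\tag{7}$$
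If $\Lambda_t=0$ the divergence is zero, and we read $0/0$ as $0$ throughout.

Put $M_k=\sum_{u\le k}w_u(\theta_u-1)$ and $W_k=\sum_{u\le k}w_u$. The weight $w_k$ is determined by $d_1,\dots,d_{k-1}$. The variable $\theta_k$ is independent of those delays, with mean 1 and variance at most $2\|p\|_1$. Hence
$$\mathbb E\frac{M_k^2}{W_k}\le\mathbb E\frac{M_{k-1}^2}{W_{k-1}}+2\|p\|_1\|p\|_\infty\,\mathbb E\frac{w_k}{W_k}.$$
Every nonzero $W_k$ lies in $[B^{-2},1]$, so $\sum_kw_k/W_k\le1+2\log B$. The last term of (7) equals $M_{t-1}^2/W_{t-1}$. Thus (7) has expectation $O(\|p\|_1\|p\|_\infty\log B)$.

By convexity, conditioning only on $y_1,\dots,y_{t-1}$ cannot increase the expected divergence. The chain rule completes the proof. ∎

**Lemma 3.** *Draw $\xi$ uniformly from $\Xi$. The resulting laws of $(a_1,\dots,a_B)$ in $I(\xi)$ and in $I(\xi+c)$ are at total variation distance $O(\rho^{-5/4})$.*

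*Proof. Step 1: passing to Poisson counts.* Let a seed $\omega$ contain the algorithm's randomness and, for every round, the potential outcomes of all arms except arm 2. Let it also contain the potential type of each pull of arm 2: instant, delay $4L$, slow or dead. The law of $\omega$ does not depend on $\zeta$.

Let $x_t$ indicate a slow pull in round $t$, and let $y_t$ count the slow returns in round $t$. There are no timestamps, so $a_t$ and $x_t$ are functions of $\omega$ and $y_1,\dots,y_{t-1}$. Extend these functions arbitrarily to impossible histories.

Let $P_0,P_1$ be the two mixture laws of $(\omega,y)$. Let $Q_0,Q_1$ be the corresponding mixtures with Poisson counts. In both families, $\|p\|_1=O(\rho^{-5/2})$ and $\|p\|_\infty=O(1/(\rho B))$. Applying Lemma 2 and Pinsker's inequality for each $\omega$ and $\xi$, and then averaging, gives
$$\mathrm{TV}(P_0,Q_0)+\mathrm{TV}(P_1,Q_1)=O(\rho^{-5/4}).\tag{8}$$

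*Step 2: the transform of the schedule.* Define
$$X_j=\sum_{u=1}^Bx_ue^{-z_ju},\qquad X_j^\circ=q\sum_{u=4L+1}^{5L}e^{-z_ju}.$$
Sum the geometric series and use $|1-e^{-z_j}|\le|z_j|\le8\rho^3/B$. This gives
$$|X_j^\circ|\ge qe^{-5}(1-e^{-1/2})/|z_j|=\Omega(B\rho^{-3}).\tag{9}$$

Let $E$ be the event that $\sum_ty_t\le B$ and $\max_j|X_j-X_j^\circ|\le B\rho^{-9}$. Under $P_0$ the first condition always holds, and the variables $x_u-q\mathbb I\{a_u=2\}$ are martingale differences bounded by 1. Also, $|e^{-z_ju}|\le1$ for all $u$, and $|e^{-z_ju}|\le e^{-\rho/2}$ for $u>B/2$. By Lemma 1,
$$\mathbb E\max_j|X_j-X_j^\circ|\le(J+1)\sqrt B+\mathbb EN+Be^{-\rho/2}=O(B\rho^{-41/4}).$$
Markov's inequality and (8) give $Q_0(E^c)=O(\rho^{-5/4})$.

*Step 3: cancelling the bump.* Fix $(\omega,y)\in E$, which also fixes $x$. Define
$$v_j=c_j(1-X_j^\circ/X_j).$$
By (9), $|v_j|\le C\rho^{-6}c_j$ for a constant $C$. In particular, $\|c-v\|_1\le2\rho$. Since $(c_j-v_j)X_j=c_jX_j^\circ$, every $t$ satisfies
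$$\sum_{u=1}^Bx_uf_{c-v}(t-u)=q\sum_{u=4L+1}^{5L}f_c(t-u).$$
For $t\le B$, every argument on the right is less than $s_0-L$, so (4) applies. The terms on the left with $u\ge t$ are bounded by (3). Writing $\Lambda_t(\zeta)=\sum_{u<t}x_up_\zeta(t-u)$, we obtain
$$|\Lambda_t(\xi-v+c)-\Lambda_t(\xi)|\le3B\beta\rho e^{3-\rho}\le B^{-9}.\tag{10}$$

*Step 4: absorbing the shift into the prior.* Let $\Xi'\subset\Xi$ contain the vectors whose $j$th coordinate is at distance at least $C\rho^{-6}c_j$ from the boundary of its square, for every $j$. This set does not depend on $(\omega,y)$. It satisfies $\Xi'-v\subset\Xi$ and
$$\Pr(\xi\notin\Xi')=O\Big(J\rho^{-6}\sum_jc_j\Big)=O(\rho^{-2}).$$

Let $\mathcal L(\zeta)$ be the Poisson likelihood of $y$ given $\omega$, and take $\xi\in\Xi'$. For each $t$, either no slow pull precedes $t$ and both means in (10) vanish, or $\Lambda_t(\xi)\ge B^{-2}$. Since $\sum_ty_t\le B$,
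$$\mathcal L(\xi-v+c)\ge(1-B^{-7})^Be^{-B^{-8}}\mathcal L(\xi)\ge(1-B^{-5})\mathcal L(\xi).$$
The vector $v$ is fixed once $(\omega,y)$ is fixed. Translating the integral by $v$ therefore gives
$$Q_1(y\mid\omega)=\frac1{|\Xi|}\int_\Xi\mathcal L(\xi+c)\,d\xi\ge\frac{1-B^{-5}}{|\Xi|}\int_{\Xi'}\mathcal L(\xi)\,d\xi.$$
For any event $F$, integrate this inequality over $(\omega,y)\in F\cap E$. The result is
$$Q_1(F)\ge Q_0(F)-Q_0(E^c)-\Pr(\xi\notin\Xi')-B^{-5}.$$
Thus $\mathrm{TV}(Q_0,Q_1)=O(\rho^{-5/4})$. The actions are functions of $(\omega,y)$, so (8) finishes the proof. ∎

**Theorem 4.** *Let $K\ge3$, let $T\ge B$, and let $B$ be sufficiently large in terms of $h$. Every algorithm without timestamps has shortfall greater than*
$$B/\lceil10\log B\rceil^{13}$$
*on some basic instance.*

*Proof.* Suppose that (6) holds. Draw $\xi$ uniformly from $\Xi$ and run the algorithm on $I(\xi+c)$. By Lemmas 1 and 3,
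$$\mathbb Em\le(1+o(1))L+O(B\rho^{-5/4})=(1+o(1))L.$$

In these instances, $g(s)\ge3\varepsilon$ for $s\ge5L$. By (4), also $g(s)\ge(1-o(1))\Delta$ for $s\ge s_0+L=B-2L$. Hence
$$\mathit{OPT}(B)\ge3\varepsilon(B-7L)+(2-o(1))L\Delta.$$
By (2), a pull of arm 2 pays at most $3\varepsilon+\Delta$, and any other pull pays at most $3\varepsilon$. So the learner earns at most $3\varepsilon B+\Delta\,\mathbb Em$, whatever its deadline.

Since $\varepsilon=o(\Delta)$, the shortfall averaged over $\xi$ is at least $(1-o(1))L\Delta$. By (5), this is $\Theta(B\rho^{-7/2})$, which exceeds $A$ and contradicts (6). ∎

Combining Theorems 1–4 gives the rates for every deadline.

**Corollary 1.** *Fix $K\ge2$ and $\kappa,\gamma\in(0,1)$, and let $B\to\infty$. Under either kind of feedback, the minimax shortfall in the unit-cost BD-MAB model is $o(B)$ if and only if $T\ge(2-o(1))B$. With timestamps it is*
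$$\Theta\big((2B-T)_++B^{2/3}\big).$$
*Without timestamps, and for $K\ge3$, it lies between*
$$\Omega\Big((2B-T)_++\frac B{\log^{13}B}\Big)\quad\text{and}\quad O\Big((2B-T)_++\frac B{\log B}\Big).$$

## VI. Conclusion

An observation phase as long as the pulling phase makes up for not knowing the reward and delay distributions, and a phase shorter by any fixed fraction does not. The remaining loss per pull decays as $B^{-1/3}$ with timestamps. Without them it decays only as a power of $1/\log B$ once there are three arms.

The separation is asymptotic. The exponent 13 is not optimized, and the lower bound makes no numerical prediction for practical budgets. The exact power of the logarithm, the two-arm rate without timestamps, and the extension to arm-dependent random costs remain open.
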